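\documentclass[12pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pol}{\mathcal{P}}

\title{Attainable convergence rates to the lower tail dependence coefficient of a unified skew-$t$ distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lower tail dependence function $C(u,u)/u$ of a bivariate skew-$t$ distribution with $\eta$ degrees of freedom is known to lie within $O(u^{2/\eta})$ of its limit. We determine which rates occur when skewness is generated by $m$ latent variables instead of one, that is, for the non-singular unified skew-$t$ distribution with zero truncation vector. Near $0$ the function is a power series in $u^{2/\eta}$. If $m\ge\sqrt{2r}+16$, its limit in $(0,1)$ and its next $r$ coefficients can be prescribed arbitrarily; if $m\le\sqrt{2r}-3/2$, they cannot. Thus each rate $u^{2r/\eta}$, $r=1,2,\dots$, occurs for some $m$, both from above and from below. No other rate occurs, and $r$ is bounded when $m$ is fixed. For large $\eta$, two latent variables can already give a rate faster than $u^{2/\eta}$.
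\end{abstract}

\section{Background and Motivation}

Let $\mathbf X=(X_1,X_2)^T$ have continuous marginal distribution functions $F_1,F_2$ and copula $C$. Its lower tail dependence function and coefficient are
\begin{equation*}
\lambda_L(u)=P\bigl(X_1\le F_1^{-1}(u)\mid X_2\le F_2^{-1}(u)\bigr)=\frac{C(u,u)}{u},\qquad \lambda_L=\lim_{u\to0^+}\lambda_L(u).
\end{equation*}
The difference $\lambda_L(u)-\lambda_L$ is the error made when dependence at a finite threshold is used in place of the limit. We are concerned with its order and its sign for distributions of the form
\begin{equation}
\mathbf X=V^{-1/2}\mathbf Z,\label{mix}
\end{equation}
where $V$ is independent of $\mathbf Z$ and has the gamma distribution with shape and rate $\eta/2>0$.

For normal $\mathbf Z$, which gives the symmetric $t$ distribution, Manner and Segers (2011, Proposition 3) proved that
\begin{equation}
\lambda_L(u)-\lambda_L=(k+o(1))\,u^{2/\eta}\label{known}
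\end{equation}
with $k>0$, even if the correlation is random. Skew normal $\mathbf Z$ gives the skew-$t$ distribution of Branco and Dey (2001) and Azzalini and Capitanio (2003). Its limiting tail dependence, and that of related families, is treated in Fung and Seneta (2010), Padoan (2011), Beranger, Padoan and Sisson (2017) and Joe and Li (2019). The work closest to the present paper is Fung and Seneta (2014). They established (\ref{known}) for the bivariate skew-$t$, with an explicit constant $k$ whose possible vanishing they did not examine. They took the agreement of the exponents as evidence that this is the right way to skew the $t$ distribution.

The exponent $2/\eta$ comes from the second term of the distribution function of $V$ at the origin. One might therefore expect the skewing of $\mathbf Z$ to affect only the size of $k$. We ask how far skewing can improve the rate in (\ref{known}). The variable $V$ is kept fixed, and $\mathbf Z$ is still a normal vector conditioned on the signs of latent normal variables, but there may now be several of these. With enough of them, any finite number of terms of the expansion of $\lambda_L(u)-\lambda_L$ in powers of $u^{2/\eta}$ can be chosen at will. We find how many are needed to within an additive constant.

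\section{The Bivariate Unified Skew-{\it t} Distribution}

Let $(\mathbf Z^*,\mathbf Y)$ be a centred normal vector in $\R^2\times\R^m$ with positive definite covariance matrix $\Sigma$, and let $\rho$ be the correlation of $Z_1^*$ and $Z_2^*$. Let $\mathbf Z$ have the law of $\mathbf Z^*$ given that $\mathbf Y\le\mathbf 0$ componentwise. This is a unified skew normal law (Arellano-Valle and Azzalini (2006)), and it has a positive continuous density on $\R^2$.

We write $\F_m(\eta)$ for the resulting family of laws (\ref{mix}). These are the non-singular unified skew-$t$ distributions with $m$ latent variables, zero location and zero truncation vector; see Wang, Karling, Arellano-Valle and Genton (2024, Proposition 3). Up to marginal scaling, $\F_1(\eta)$ is the family studied by Fung and Seneta (2014). Appending an independent latent variable shows that $\F_m(\eta)\subset\F_{m+1}(\eta)$.

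We shall see that every member of $\F_m(\eta)$ has, for small $u$, a convergent expansion
\begin{equation}
\lambda_L(u)=k_0+k_1u^{2/\eta}+k_2u^{4/\eta}+\cdots,\qquad k_0=\lambda_L.\label{series}
\end{equation}
Our main result is that $(k_0,\dots,k_r)$ takes every value in $(0,1)\times\R^r$ when $m\ge\sqrt{2r}+16$, even with $\eta$ and $\rho$ fixed and $\mathbf X$ exchangeable. When $m\le\sqrt{2r}-3/2$ and $\eta$ is fixed, its values form a null set.

Section 3 obtains (\ref{series}) from an expansion of the quantiles. Section 4 gives two lower bounds on the error, and an example with $m=2$ and large $\eta$. The main result is proved in Section 5. Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, $z_+=\max(z,0)$ and $z^-=\max(-z,0)$.

\section{Lower Quantile results}

The density of $\sqrt V$ is $c_\eta s^{\eta-1}e^{-\eta s^2/2}$, where $c_\eta=2(\eta/2)^{\eta/2}/\Gamma(\eta/2)$. Put
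\begin{equation*}
\Psi(v,\xi_1,\xi_2)=c_\eta\int_0^\infty s^{\eta-1}e^{-\eta vs^2/2}\,P(Z_1\le-s\xi_1,\ Z_2\le-s\xi_2)\,ds,
\end{equation*}
and define $\Psi_i(v,\xi_i)$ in the same way from the single event $\{Z_i\le -s\xi_i\}$. Conditioning on $V$ and rescaling $s$ gives, for $v>0$,
\begin{equation}
\begin{split}
&P(X_1\le-\xi_1v^{-1/2},\ X_2\le-\xi_2v^{-1/2})=v^{\eta/2}\Psi(v,\xi_1,\xi_2),\\
&F_i(-\xi_iv^{-1/2})=v^{\eta/2}\Psi_i(v,\xi_i).
\end{split}\label{scale}
\end{equation}
Write $s_j=\eta+2j$ and $e_j=c_\eta(-\eta/2)^j/(j!\,s_j)$. For $\xi_1,\xi_2>0$, the Taylor coefficients of $v^j$ at $v=0$ in $\Psi$ and $\Psi_i$ are respectively
\begin{equation}
e_j\,E\min(Z_1^-/\xi_1,Z_2^-/\xi_2)^{s_j}\qquad\text{and}\qquad e_j\,E(Z_i^-/\xi_i)^{s_j}.\label{moments}
\end{equation}
Manner and Segers (2011) use the terms $j=0,1$ in the symmetric case. The first statement below extends to all orders the quantile expansion in Theorem 2 of Fung and Seneta (2014).

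\begin{thm}\label{expansion}
Let $\mathbf X$ have law in $\F_m(\eta)$, let $x=(x_1,x_2)\in(0,\infty)^2$, and put $v=u^{2/\eta}$. There are functions $\xi_1,\xi_2$, positive and analytic near $0$, such that for small $u>0$
\begin{align}
&F_i^{-1}(ux_i)=-u^{-1/\eta}\xi_i(v),\notag\\
&C(ux_1,ux_2)/u=\Psi(v,\xi_1(v),\xi_2(v))=\sum_{j\ge0}k_j(x)v^j.\label{copula}
\end{align}
Each $k_j(x)$ is real analytic in $(x,\Sigma)$. Let $A_i$ be the positive multiple of $Z_i^-$ for which $e_0EA_i^\eta=x_i$, and let $\mu_i=EA_i^{\eta+2}/EA_i^\eta$. Then
\begin{equation}
k_1(x)=|e_1|\Bigl\{\sum_{i=1}^2\mu_iE[A_i^\eta;\,A_i<A_{3-i}]-E\min(A_1,A_2)^{\eta+2}\Bigr\}.\label{k1}
\end{equation}
\end{thm}

\begin{proof}
Let $\Omega=\Sigma^{-1}$, $\xi=(\xi_1,\xi_2,0,\dots,0)^T\in\R^{m+2}$ and $\omega(s,y)=\frac12(y+s\xi)^T\Omega(y+s\xi)$. Then
\begin{equation}
\Psi(v,\xi_1,\xi_2)=K\int_0^\infty\!\!\int_{[0,\infty)^{m+2}}s^{\eta-1}\exp\{-\eta vs^2/2-\omega(s,y)\}\,dy\,ds,\label{orthant}
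\end{equation}
where $K>0$ depends only on $(\eta,\Sigma)$ and is analytic in $\Sigma$.

The form $\eta vs^2/2+\omega$ is at least a positive multiple of $s^2+|y|^2$ on the region of integration in two cases. One is $v>0$ with any real $\xi_1,\xi_2$, when it is positive definite. The other is $v=0$ with $\xi_1,\xi_2>0$, when $|y+s\xi|^2\ge|y|^2+s^2|\xi|^2$. Such a bound persists for the real part under small complex changes of $(v,\xi_1,\xi_2,\Omega)$. Hence $\Psi$ is jointly analytic near all these points. The same holds for $\Psi_i$, on replacing $\Sigma$ by the covariance matrix of $(Z_i^*,\mathbf Y)$.

By (\ref{moments}), $\Psi_i(0,\xi_i)$ is a positive multiple of $\xi_i^{-\eta}$. The analytic implicit function theorem therefore solves $\Psi_i(v,\xi_i(v))=x_i$ near $v=0$, and (\ref{scale}) gives both expansions.

Finally, $A_i=Z_i^-/\xi_i(0)$. Write $\xi_i(0)/\xi_i(v)=1+b_iv+O(v^2)$. The term in $v$ of the equation $\Psi_i=x_i$ gives $e_0\eta b_i=-e_1\mu_i$. The term in $v$ of (\ref{copula}) is
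\begin{equation*}
k_1(x)=\sum_{i=1}^2e_0\eta b_iE[A_i^\eta;\,A_i<A_{3-i}]+e_1E\min(A_1,A_2)^{\eta+2}.
\end{equation*}
Since $e_1<0$, this is (\ref{k1}).
\end{proof}

Taking $x=(1,1)$ gives (\ref{series}), with $k_j=k_j(1,1)$.

\section{Lower Bounds and a First Example}

We first show that a fixed number of latent variables can remove only a bounded number of terms from (\ref{series}). The use of the ideal generated by Taylor coefficients goes back to Bautin (1952). Recurrences between integrals over the faces of an orthant are familiar from the computation of normal probabilities (Koyama and Takemura (2015)).

\begin{thm}\label{bounded}
For each $m$ there is a finite $N(m)$ with the following property. For every $\eta>0$ and every member of $\F_m(\eta)$, there is an integer $r$ with $1\le r\le N(m)$ and $k_r\ne0$ such that
\begin{equation*}
\lambda_L(u)-\lambda_L\sim k_ru^{2r/\eta}\quad\text{as }u\to0^+.
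\end{equation*}
\end{thm}

\begin{proof}
By (\ref{scale}) with $v=1$ and the preceding proof, the joint and marginal distribution functions are real analytic everywhere. Also $F_i'>0$. So $C(u,u)$ is analytic on $(0,1)$. If $k_j=0$ for all $j\ge1$, then $C(u,u)=k_0u$ on the whole of $(0,1)$, and letting $u\to1$ gives $k_0=1$. This is impossible, since a positive joint density forces $C(u,u)<u$.

Now regard the $k_j$ as functions of $(\eta,\Sigma)$. It suffices to place them all in one Noetherian ring of real-valued functions. The ideal generated by $k_1,k_2,\dots$ is then generated by some $k_1,\dots,k_N$. At a common zero of these, every $k_j$ with $j\geq1$ would vanish, which has just been excluded.

The rational functions of $\eta$ without poles in $(0,\infty)$ form a localisation $\mathcal K$ of $\R[\eta]$, which is Noetherian. By Hilbert's basis theorem, so is every finitely generated $\mathcal K$-algebra. We show that the Taylor coefficients of $\Psi$ at $(0,\xi_1(0),\xi_2(0))$ lie in such an algebra.

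Fix $\xi_i=\xi_i(0)$ in $\omega$. For $J\subset\{1,\dots,m+2\}$ and a polynomial $f(s,y)$, put
\begin{equation*}
\langle f\rangle_J=\int_0^\infty\!\!\int_{[0,\infty)^J}s^{\eta-1}fe^{-\omega}\,dy_J\,ds,\qquad y_l=0\ \text{ for }l\notin J.
\end{equation*}
By (\ref{orthant}), each Taylor coefficient is $K\langle f\rangle_J$, where $J$ is the full set and the coefficients of $f$ are polynomials in $(\eta,\Omega,\xi)$. Let $d_J=\Omega_{JJ}^{-1}(\Omega\xi)_J$ and $\tau_J=\xi^T\Omega\xi-d_J^T(\Omega\xi)_J$. On the face indexed by $J$,
\begin{equation}
y_J=\Omega_{JJ}^{-1}\nabla_J\omega-sd_J,\qquad \partial_s\omega=d_J^T\nabla_J\omega+\tau_Js.\label{face}
\end{equation}
For $l\in J$, integration by parts in $y_l$ gives $\langle f\partial_l\omega\rangle_J=\langle\partial_lf\rangle_J+\langle f\rangle_{J\setminus\{l\}}$. With the first identity of (\ref{face}), this lowers the degree in $y$ until only integrals $\langle s^i\rangle_J$ remain. The second identity and integration by parts in $s$ give
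\begin{equation}
(\eta+i)\langle s^i\rangle_J=\tau_J\langle s^{i+2}\rangle_J+\sum_{l\in J}(d_J)_l\langle s^{i+1}\rangle_{J\setminus\{l\}},\qquad i\ge0.\label{rec}
\end{equation}
Here $\tau_J$ is the minimum of $(y+\xi)^T\Omega(y+\xi)$ over real $y$ supported on $J$. It vanishes identically if $\{1,2\}\subset J$, and is otherwise positive for all parameter values. In the first case solve (\ref{rec}) for $\langle s^i\rangle_J$, and in the second for $\langle s^{i+2}\rangle_J$. By induction on $|J|$ and $i$, all the Taylor coefficients lie in the $\mathcal K$-algebra generated by $K$, the entries of $\xi$, $\Omega$ and the $\Omega_{JJ}^{-1}$, the reciprocals of the positive $\tau_J$, and the integrals $\langle1\rangle_J$ and $\langle s\rangle_J$.

The same argument applies to $\Psi_1$ and $\Psi_2$, and we adjoin their generators. The coefficients of $\xi_i(v)$ are polynomials in those of $\Psi_i$ and in the reciprocal of $\partial\Psi_i/\partial\xi_i$ at $(0,\xi_i(0))$, which is $-\xi_i(0)/\eta$. Thus by (\ref{copula}) every $k_j$ lies in the resulting algebra.
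\end{proof}

The second lower bound says that the exponent in (\ref{known}) can never be improved for the tail copula as a whole.

\begin{thm}\label{rays}
For every member of $\F_m(\eta)$, $k_1(x)$ vanishes for only finitely many values of $x_2/x_1$. Along every other ray, $C(ux_1,ux_2)/u-k_0(x)$ has exact order $u^{2/\eta}$.
\end{thm}

\begin{proof}
Let $A_i,\mu_i$ correspond to $x=(1,1)$. Passing to $x=(1,t^\eta)$ replaces $A_2$ by $tA_2$, so (\ref{k1}) gives
\begin{equation*}
k_1(1,t^\eta)/|e_1|\ge t^{\eta+2}\mu_2E[A_2^\eta;\ 0<A_2<1/t,\ 1<A_1<2]-EA_1^{\eta+2}.
\end{equation*}
The density of $\mathbf Z$ is bounded below on compact sets, so for $t\ge1$ the first term is at least a positive multiple of $t$. By (\ref{k1}), $k_1(x)$ is homogeneous in $x$. It is therefore positive when $x_2/x_1$ is large and, on exchanging the indices, when $x_2/x_1$ is small. Analyticity leaves only finitely many zeros in between.
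\end{proof}

The diagonal can be one of the exceptional rays as soon as there is a second latent variable.

\begin{thm}\label{two}
For all sufficiently large $\eta$, the family $\F_2(\eta)$ contains a law with $k_1<0$ and a law with $k_1=0$. For the latter, $\lambda_L(u)-\lambda_L=O(u^{4/\eta})$.
\end{thm}

\begin{proof}
The set of matrices $\Sigma$ is connected, $k_1$ is continuous on it, and $k_1>0$ in the symmetric case by (\ref{known}). So we need only find a law with $k_1<0$.

Let $G_1,G_2,U_1,U_2$ be independent standard normal variables. Take $c_1=2$, $c_2=1$, $\kappa>0$ and
\begin{equation*}
Z_i^*=\frac{c_iG_2}{\kappa\sqrt\eta}-G_1,\qquad \mathbf Y=(U_1-G_2,\ U_2-nG_2)^T.
\end{equation*}
As $n\to\infty$, dominated convergence shows that (\ref{k1}) tends to the same expression for the model in which $G_2$ has density proportional to $w=\phi\Phi$ on $(0,\infty)$. We show that this limit is negative.

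On $\{G_1>0\}$ put $z=\sqrt\eta\,G_2/(\kappa G_1)$. Then $A_i=G_1a_i(z)$, where $a_i(z)=\sigma_i(1-c_iz/\eta)_+$ for constants $\sigma_i>0$; elsewhere $A_i=0$. Let
\begin{equation*}
W(z)=\int_0^\infty g^{\eta+1}\phi(g)\,w(\kappa zg/\sqrt\eta)\,dg\Big/\int_0^\infty g^{\eta+1}\phi(g)\,dg.
\end{equation*}
A common factor in $\sigma_1,\sigma_2$ does not affect the sign of (\ref{k1}), so we may suppose that $f_i=a_i^\eta W$ are probability densities on $(0,\infty)$. They cross at a single point $z_0\in(0,\eta/2)$. Put $I_1=(z_0,\infty)$, $I_2=(0,z_0)$ and $\chi_i=1_{I_i}-\int_{I_i}f_i$, so that $\int\chi_if_i=0$.

Replacing $g^{\eta+1}$ by $g^{\eta+3}$ in the numerator of $W$ produces $(\eta+1)W+(zW)'$, by integration by parts. Hence (\ref{k1}) is a positive multiple of
\begin{equation}
-\sum_i\int\chi_i\,a_i^{\eta+2}\{(\eta+1)W+(zW)'\}\,dz=\sum_i\sigma_i^2\int\chi_i\Bigl(c_iz+\frac{c_i^2z^2}{\eta^2}\Bigr)f_i\,dz.\label{twoeq}
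\end{equation}
For the equality, integrate the term $(zW)'$ by parts and use $za_i'=a_i-\sigma_i$ where $a_i>0$. The boundary terms cancel because $a_1(z_0)=a_2(z_0)$.

As $\eta\to\infty$, $W(z)\to w(\kappa z)$ boundedly, and $(1-c_iz/\eta)_+^\eta$ tends to $e^{-c_iz}$ from below. Thus $\sigma_i^\eta$ has a positive finite limit, $\sigma_i\to1$, and (\ref{twoeq}) tends to $\sum_i\int\chi_ic_izf_i\,dz$. Here $f_i$ now denotes the density proportional to $e^{-c_iz}w(\kappa z)$, and $z_0,\chi_i$ are defined from these densities. Since $\sum_i\int\chi_i(zf_i)'\,dz=0$, the limit equals
\begin{equation*}
\kappa\sum_i\int\chi_i\,z\,\frac{w'(\kappa z)}{w(\kappa z)}\,f_i\,dz.
\end{equation*}
As $\kappa\to0$, $f_i\to c_ie^{-c_iz}$ and $z_0\to\log2$. Since $w'$ is bounded, the last sum tends to
\begin{equation*}
\frac{w'(0)}{w(0)}\Bigl(\frac14-\frac12\Bigr)\log2=-\sqrt{\frac2\pi}\,\frac{\log2}{4}<0.
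\end{equation*}
It remains to fix a small $\kappa$, take any sufficiently large $\eta$, and then take $n$ large.
\end{proof}

\section{Main result}

The construction rests on making a function of one variable vanish to high order with few latent variables. Let $\Phi_n(\cdot\,;\Lambda)$ be the $N_n(\mathbf 0,\Lambda)$ distribution function. For a point $\vartheta=(a,q,\Lambda)$, with $a\in(0,\infty)^n$, $q\in\R^n$ and $\Lambda$ positive definite, put
\begin{equation*}
H(y)=q^T\nabla\log\Phi_n(y;\Lambda),\qquad h(x)=H(xa),\qquad g_j(x)=(\partial_jH)(xa),
\end{equation*}
where $y\in\R^n$ and now $x\in\R$. Let $\Pol_p$ be the space of polynomials of degree less than $p$, and let $[f]_p\in\Pol_p$ be the Taylor polynomial of $f$ at $0$. We call $\vartheta$ \emph{$(p,d)$-regular} if
\begin{enumerate}
\item[(i)] $[h]_p=0$;
\item[(ii)] the map $\vartheta\mapsto[h]_p$ has surjective derivative at this point;
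\item[(iii)] $[g_1]_d,\dots,[g_n]_d$ span $\Pol_d$.
\end{enumerate}
Condition (iii) allows one further variable to remove nearly $d$ further terms of $h$, through its covariances with the existing variables.

\begin{thm}\label{jets}
For each integer $d\ge6$ there is a $(p,d)$-regular point with $n=d+7$ and $p=11+(d-4)(d-5)/2$.
\end{thm}

\begin{proof}
With $c=\sqrt{2/\pi}$, let
\begin{equation*}
\zeta(x)=\frac{\phi(x)}{\Phi(x)}=\frac{ce^{-x^2/2}}{1+c\int_0^xe^{-t^2/2}\,dt}.
\end{equation*}
The coefficient of $x^i$ in $\zeta/c$ is a polynomial in $c$ with rational coefficients and leading term $(-c)^i$. Since $c$ is transcendental, no Taylor coefficient of $\zeta$ vanishes.

For $d=6$ take $n=13$, $\Lambda=I$, $a_j=j$ and $q_j=(-1)^j\binom{12}{j-1}$. Then $h(x)=\sum_jq_j\zeta(jx)$ and $g_j(x)=q_j\zeta'(jx)$. Condition (i) holds with $p=12$ because $\sum_jq_jj^i=0$ for $0\le i<12$. Conditions (ii), on varying $q$ alone, and (iii) follow from the Vandermonde determinant.

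We now show that a $(p,d)$-regular point $\vartheta_0$ in dimension $n$, with $p\ge2d$ and $d\ge6$, yields a $(p',d+1)$-regular point in dimension $n+1$, where $p'=p+d-4$. As $p'\ge2(d+1)$, the theorem follows by induction.

We need the following fact, of Pad\'e type. As linear functionals of $P\in\Pol_d$,
\begin{equation}
\begin{split}
&\text{the coefficients of $x^{p-1},\dots,x^{p'-1}$ in $P\zeta$ and of $x^d$ in $P\zeta'$}\\
&\text{are linearly independent.}
\end{split}\label{pade}
\end{equation}
After division of $\zeta$ by $c$, the maximal minors of their matrix are rational polynomials in $c$. By transcendence it suffices to check independence at $c=0$, that is, with $e^{-x^2/2}$ in place of $\zeta$. Up to sign, the functionals are then the coefficients of $x^{d-1}$ and of $x^{p-1},\dots,x^{p'-1}$ in $Pe^{-x^2/2}$. These exponents are distinct, and at most $1+\lceil(d-3)/2\rceil=\lfloor d/2\rfloor$ of them have the same parity. Write $P=\sum_{l=0}^1\sum_jP_{lj}x^l(-x^2/2)^j$. The coefficient of $x^l(-x^2/2)^i$ in $Pe^{-x^2/2}$ is
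\begin{equation*}
\frac1{i!}\sum_jP_{lj}\,i(i-1)\cdots(i-j+1).
\end{equation*}
For each $l$ separately, the sum can be any polynomial in $i$ of degree less than $\lfloor d/2\rfloor$. Lagrange interpolation now proves (\ref{pade}).

By (i) and (ii) there is a smooth map $S\mapsto\vartheta(S)$, defined for small $S\in\Pol_p$, such that $\vartheta(0)=\vartheta_0$ and $[h]_p=S$ at $\vartheta(S)$. By (iii) there is $\sigma(S,S^*)\in\R^n$, smooth in $S$ and linear in $S^*\in\Pol_d$, such that $[\sum_j\sigma_jg_j]_d=S^*$ at $\vartheta(S)$. Given $Q\in\Pol_{p-1}$, $P\in\Pol_d$ and a small $\delta$, take
\begin{equation*}
S(x)=\delta^{p-1}Q(x/\delta),\qquad S^*(x)=\delta^{p-1}P(x/\delta).
\end{equation*}
In the rest of this proof, $(P,Q)$ ranges over a bounded set, and $O(\delta^i)$ means $\delta^i$ times a function which is smooth in $(\delta,P,Q,x)$, including at $\delta=0$. Thus $S=O(\delta)$ and $\sigma=O(\delta^{p-d})$. With $(a,q,\Lambda)=\vartheta(S)$, define the new point by
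\begin{equation*}
\tilde a=\begin{pmatrix}\delta a\\1\end{pmatrix},\qquad \tilde q=\begin{pmatrix}q\\0\end{pmatrix},\qquad \tilde\Lambda=\begin{pmatrix}\Lambda&\sigma\\\sigma^T&1\end{pmatrix}.
\end{equation*}
The derivative of a normal distribution function with respect to the covariance of two distinct coordinates is its mixed second derivative in those coordinates (Plackett (1954)). Expanding in $\sigma$ therefore gives
\begin{equation*}
\tilde H(y,z)=H(y)+\zeta(z)\sum_j\sigma_j\partial_jH(y)+\sum_{i,j}\sigma_i\sigma_jH_{ij}(y,z),
\end{equation*}
where the $H_{ij}$ are smooth in $(y,z)$ and the parameters. Since $p\ge2d$, we have $\sigma_j=O(\delta^d)$ and $\sigma_i\sigma_j=O(\delta^p)$. By the choice of $S$ and $S^*$,
\begin{equation*}
h(\delta x)=\delta^{p-1}Q(x)+O(\delta^p),\qquad \sum_j\sigma_jg_j(\delta x)=\delta^{p-1}P(x)+O(\delta^p).
\end{equation*}
Consequently
\begin{align*}
&\delta^{1-p}\,\tilde h=Q+P\zeta+O(\delta),\qquad \delta^{1-p}\,\tilde g_{n+1}=P\zeta'+O(\delta),\\
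&\tilde g_j(x)=g_j(\delta x)+O(\delta^d),\qquad j\le n.
\end{align*}

By (\ref{pade}), the linear map $(P,Q)\mapsto[Q+P\zeta]_{p'}$ is onto $\Pol_{p'}$, and it has a zero $(P_0,Q_0)$ for which the coefficient of $x^d$ in $P_0\zeta'$ is non-zero. For small $\delta>0$, the implicit function theorem gives zeros $(P_\delta,Q_\delta)\to(P_0,Q_0)$ of $[\tilde h]_{p'}$ at which its derivative in $(P,Q)$ is surjective. So (i) holds at the new point, and (ii) follows by the chain rule.

For each $i<d$, some combination of the $g_j$, with coefficients bounded as $\delta\to0$, has Taylor polynomial $x^i$ in $\Pol_d$. The same combination of the $\tilde g_j$, divided by $\delta^i$, tends to $x^i$ in every Taylor coefficient. Also $\delta^{1-p}\tilde g_{n+1}\to P_0\zeta'$. As $1,x,\dots,x^{d-1}$ and $[P_0\zeta']_{d+1}$ span $\Pol_{d+1}$, condition (iii) holds for small $\delta>0$.
\end{proof}

\begin{thm}\label{main}
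Fix $\eta>0$ and an integer $r\ge1$.
\begin{enumerate}
\item[(a)] Suppose $m\ge\sqrt{2r}+16$. For any $\rho\in(-1,1)$, $\kappa_0\in(0,1)$ and real $\kappa_1,\dots,\kappa_r$, there is an exchangeable law in $\F_m(\eta)$, with correlation parameter $\rho$, such that as $u\to0^+$
\begin{equation}
\lambda_L(u)=\kappa_0+\kappa_1u^{2/\eta}+\dots+\kappa_ru^{2r/\eta}+O(u^{2(r+1)/\eta}).\label{target}
\end{equation}
\item[(b)] Suppose $m\le\sqrt{2r}-3/2$. Then the vectors $(k_0,\dots,k_r)$ arising from $\F_m(\eta)$ form a Lebesgue null set in $\R^{r+1}$.
\end{enumerate}
\end{thm}

\begin{proof}
For (b), the copula depends on $\Sigma$ only through its $(m+1)(m+2)/2$ correlations, and this number is less than $r+1$. By Theorem \ref{expansion}, $(k_0,\dots,k_r)$ is a smooth function of them, so its range is null.

For (a), we perturb an improper model in which joint and marginal lower tails are exactly proportional. Such proportionality is familiar from multivariate generalised Pareto laws (Rootz\'en, Segers and Wadsworth (2018)). The perturbation involves a polynomial $Q$ in the closed unit ball of $\Pol_{r+1}\cong\R^{r+1}$, and three small positive numbers $\delta,t,\varepsilon$. All estimates are uniform in $Q$.

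\medskip\noindent\emph{The latent block.}
Apply Theorem \ref{jets} with $d=\lfloor\sqrt{2r}\rfloor+6$. Then $n=\lfloor\sqrt{2r}\rfloor+13$ and $p\ge r+2$. Conditions (i) and (ii) remain true when $p$ is lowered to $r+2$. Let $\vartheta(S)$, for small $S\in\Pol_{r+2}$, be a smooth map with $[h]_{r+2}=S$ as before, and let $\Lambda_0$ be the matrix in $\vartheta(0)$. Take
\begin{equation*}
(a,q,\Lambda)=\vartheta(S),\qquad S(x)=\delta^{r+1}Q(-x/\delta).
\end{equation*}
Put $f(x)=q^T\nabla\Phi_n(xa;\Lambda)=\Phi_n(xa;\Lambda)h(x)$. Each derivative of $\Phi_n(\cdot\,;\Lambda)$ is bounded on $\R^n$, uniformly for $\Lambda$ near $\Lambda_0$. Multiplying the Taylor polynomials of the two factors of $f$, and bounding the remainder of order $r+2$, we obtain for all real $b$
\begin{equation}
\delta^{-r-1}f(-\delta b)=\Phi_n(\mathbf 0;\Lambda_0)\,Q(b)+O\bigl(\delta(1+|b|)^{r+2}\bigr).\label{fQ}
\end{equation}

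\medskip\noindent\emph{The distribution.}
Let $\gamma=1-\kappa_0$ and $R=\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$. Take independent variables
\begin{align*}
&G_0\sim N(0,\varepsilon^{-2}),\qquad \mathbf G\sim N_2(\mathbf 0,\varepsilon^{-2}R),\qquad \mathbf W\sim N_2(\mathbf 0,R),\\
&U_0\sim N(0,1),\qquad \mathbf U\sim N_n(\mathbf 0,\Lambda).
\end{align*}
Put $L=G_0+(G_1+G_2)/2$. Let $\mathbf Z$ have the law of $\mathbf Z^*=\mathbf G+\varepsilon\mathbf W$ given the $n+3$ inequalities
\begin{equation*}
\pm(G_1-G_2)\le2\gamma L,\qquad U_0\le-G_0,\qquad \mathbf U\le-\delta G_0a+tLq.
\end{equation*}
The $n+3$ linear forms involved and the two components of $\mathbf Z^*$ are linearly independent. Hence (\ref{mix}) defines a member of $\F_{n+3}(\eta)\subset\F_m(\eta)$. It is exchangeable and has correlation parameter $\rho$.

Use the coordinates $b=G_0$, $\ell=L$ and $w=(G_1-G_2)/(2L)$, so that
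\begin{equation*}
-Z_1=b-\ell(1+w)-\varepsilon W_1,\qquad -Z_2=b-\ell(1-w)-\varepsilon W_2.
\end{equation*}
Under the conditioning, $(b,\ell,w)$ is independent of $\mathbf W$ and has law $\nu_\varepsilon/T$ on $\R\times(0,\infty)\times(-\gamma,\gamma)$, where $T$ is the total mass of
\begin{equation*}
d\nu_\varepsilon=e^{-\varepsilon^2(b^2+\mathbf G^TR^{-1}\mathbf G)/2}\,\Phi(-b)\,\Phi_n(-\delta ba+t\ell q;\Lambda)\,\ell\,db\,d\ell\,dw.
\end{equation*}
For $0\le j\le r$ let
\begin{equation*}
\alpha_j=T\,E(Z_1^-)^{s_j},\qquad \beta_j=T\,E\min(Z_1^-,Z_2^-)^{s_j}.
\end{equation*}
Written as integrals against $\nu_\varepsilon$, these make sense at $\varepsilon=0$ too. They are positive, and jointly continuous in $Q$ and $\varepsilon\in[0,1]$, because $\ell\,\Phi(-b)\,E(b-(1-\gamma)\ell+|\mathbf W|)_+^{s_j}$ is an integrable majorant.

On the other hand $\nu_0$ has infinite mass: the components of $a$ are positive, so its density tends to $\ell$ as $b\to-\infty$. By monotone convergence and Dini's theorem, $1/T\to0$ uniformly in $Q$ as $\varepsilon\to0$, for fixed $\delta$ and $t$.

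\medskip\noindent\emph{The equations.}
Put $\alpha(y)=\sum_{j=0}^re_j\alpha_jy^j$, and define $\beta(y)$ similarly. For $u=F_1(-y^{-1/2})$ and $y\to0^+$, exchangeability, (\ref{scale}) and (\ref{moments}) give
\begin{equation*}
u=T^{-1}y^{\eta/2}\{\alpha(y)+O(y^{r+1})\},\qquad \lambda_L(u)=\beta(y)/\alpha(y)+O(y^{r+1}).
\end{equation*}
So (\ref{target}) is equivalent to
\begin{equation*}
\beta(y)-\kappa_0\alpha(y)=\sum_{i=1}^r\kappa_iT^{-2i/\eta}y^i\alpha(y)^{1+2i/\eta}+O(y^{r+1}).
\end{equation*}
Let $e_j\Delta_j$ be the coefficient of $y^j$ in the sum. We must find a zero of the continuous map $D=(D_0,\dots,D_r)$ given by
\begin{equation*}
D_j(Q)=\frac{\beta_j-\kappa_0\alpha_j-\Delta_j}{t\,\delta^{r+1}}.
\end{equation*}

\medskip\noindent\emph{The limits.}
As $\varepsilon\to0$, the $\alpha_j$ stay bounded, $\alpha_0$ stays away from $0$, and $T\to\infty$. Hence $\Delta_j\to0$, and the numerator of $D_j$ tends to
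\begin{equation}
\int\bigl\{(b-\ell(1+|w|))_+^{s_j}-(1-\gamma)(b-\ell(1+w))_+^{s_j}\bigr\}\,d\nu_0.\label{num}
\end{equation}
In $\nu_0$ substitute
\begin{equation*}
\Phi_n(-\delta ba+t\ell q;\Lambda)=\Phi_n(-\delta ba;\Lambda)+t\ell f(-\delta b)+O(t^2\ell^2).
\end{equation*}
With $\mathrm B$ the beta function and $z>0$, the integrals over $\ell$ and $w$ are given by
\begin{align*}
&\int_0^\infty\ell^{i+1}(b-\ell z)_+^s\,d\ell=\mathrm B(i+2,s+1)\,b_+^{s+i+2}z^{-i-2},\\
&\int_{-\gamma}^\gamma\bigl\{(1+|w|)^{-i-2}-(1-\gamma)(1+w)^{-i-2}\bigr\}\,dw=
\begin{cases}0,&i=0,\\-\gamma^2/(1-\gamma^2),&i=1.\end{cases}
\end{align*}
The term free of $t$ vanishes, and the first formula with $i=2$ bounds the remainder. Thus (\ref{num}) equals
\begin{equation*}
-\frac{t\gamma^2}{1-\gamma^2}\,\mathrm B(3,s_j+1)\int_0^\infty b^{s_j+3}\Phi(-b)f(-\delta b)\,db+O(t^2).
\end{equation*}
Now use (\ref{fQ}). On letting $\varepsilon\to0$, then $t\to0$, then $\delta\to0$, the map $D$ converges, uniformly in $Q$ at each stage, to the linear map $M$ with components
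\begin{equation*}
M_jQ=-\frac{\gamma^2}{1-\gamma^2}\,\mathrm B(3,s_j+1)\,\Phi_n(\mathbf 0;\Lambda_0)\int_0^\infty b^{\eta+3+2j}\,\Phi(-b)\,Q(b)\,db.
\end{equation*}

\medskip\noindent\emph{The solution.}
The map $M$ is invertible. Indeed, suppose $MQ=0$ with $Q\ne0$, and let $b_1,\dots,b_l$, where $l\le r$, be the points of $(0,\infty)$ at which $Q$ changes sign. Then $Q(b)\prod_i(b^2-b_i^2)$ has constant sign on $(0,\infty)$, yet it integrates to zero against $b^{\eta+3}\Phi(-b)$. This is a contradiction.

Choose $\delta$, then $t$, then $\varepsilon$, so small that $|Q-M^{-1}D(Q)|\le1$ on the unit ball. By Brouwer's theorem the map $Q\mapsto Q-M^{-1}D(Q)$ has a fixed point. There $D(Q)=0$, and (\ref{target}) holds.
\end{proof}

Taking $\kappa_1=\dots=\kappa_{r-1}=0$ and $\kappa_r=\pm1$ gives $\lambda_L(u)-\lambda_L\sim\pm u^{2r/\eta}$. With Theorem \ref{bounded}, this shows that the rates attained in $\bigcup_m\F_m(\eta)$ are exactly $u^{2r/\eta}$, $r=1,2,\dots$, each from both sides. The symmetric $t$ distribution with the same $\eta$ and $\rho$ converges from above at rate $u^{2/\eta}$. So skewing by several latent variables need preserve neither the exponent nor the direction of approach, although by Theorem \ref{rays} it preserves the exponent along all but finitely many rays.

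For $m\ge18$, the least admissible $N(m)$ in Theorem \ref{bounded} satisfies
\begin{equation*}
\lfloor(m-16)^2/2\rfloor\le N(m)<\infty.
\end{equation*}
We have no explicit upper bound. Theorem \ref{main}(b) does not supply one, since a null set may still contain vectors with many zero entries. It is natural to ask whether $N(m)\sim m^2/2$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arellano-Valle, R.B. and Azzalini, A. (2006). On the unification of families of skew-normal distributions. \emph{Scand. J. Statist.} 33, 561--574.
\item Azzalini, A. and Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. \emph{J. Roy. Statist. Soc. B} 65, 367--389.
\item Bautin, N.N. (1952). On the number of limit cycles which appear with the variation of coefficients from an equilibrium position of focus or center type. \emph{Mat. Sbornik} 30, 181--196.
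\item Beranger, B., Padoan, S.A. and Sisson, S.A. (2017). Models for extremal dependence derived from skew-symmetric families. \emph{Scand. J. Statist.} 44, 21--45.
\item Branco, M.D. and Dey, D.K. (2001). A general class of multivariate skew-elliptical distributions. \emph{J. Multivariate Anal.} 79, 99--113.
\item Fung, T. and Seneta, E. (2010). Tail dependence for two skew $t$ distributions. \emph{Statist. Probab. Lett.} 80, 784--791.
\item Fung, T. and Seneta, E. (2014). Convergence rate to a lower tail dependence coefficient of a skew-$t$ distribution. \emph{J. Multivariate Anal.} 128, 62--72. Numbering as in arXiv:1312.0983.
\item Joe, H. and Li, H. (2019). Tail densities of skew-elliptical distributions. \emph{J. Multivariate Anal.} 171, 421--435.
\item Koyama, T. and Takemura, A. (2015). Calculation of orthant probabilities by the holonomic gradient method. \emph{Japan J. Indust. Appl. Math.} 32, 187--204.
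\item Manner, H. and Segers, J. (2011). Tails of correlation mixtures of elliptical copulas. \emph{Insurance Math. Econom.} 48, 153--160. Numbering as in arXiv:0912.3516.
\item Padoan, S.A. (2011). Multivariate extreme models based on underlying skew-$t$ and skew-normal distributions. \emph{J. Multivariate Anal.} 102, 977--991.
\item Plackett, R.L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.
\item Rootz\'en, H., Segers, J. and Wadsworth, J.L. (2018). Multivariate generalized Pareto distributions: parametrizations, representations, and properties. \emph{J. Multivariate Anal.} 165, 117--131.
\item Wang, K., Karling, M.J., Arellano-Valle, R.B. and Genton, M.G. (2024). Multivariate unified skew-$t$ distributions and their properties. \emph{J. Multivariate Anal.} 203. Numbering as in arXiv:2311.18294.
\end{list}

\end{document}
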